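# A short convergence proof for the simplicial algorithm with ω-*k*section

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ω-*k*section rule of Kuno and Ishihama divides a simplex into at most $k$ pieces, guided by the solution of a penalized linear relaxation. Their main theorem says that, for a strictly convex objective function, the gap between the function and its concave envelope at this solution has lower limit zero along every infinite branch. We give a short, self-contained proof, and show that the gap in fact tends to zero. The proof rests on one observation about the extreme points of the intersection of the simplices. It needs neither linear programming duality nor the bounded convergence principle. Convergence of the algorithm, within the prescribed feasibility tolerance, follows.

**Key words:** Global optimization, strictly convex maximization, simplicial algorithm, ω-*k*section, extreme point.

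## 1 Introduction

The simplicial algorithm, which goes back to Horst [1], maximizes a convex function over a polytope by branching on simplices and bounding with linear programs. If the branching point is derived from the solution $\omega$ of the linear program, nested simplices need not shrink to a point, and convergence is a delicate matter. For *ω-subdivision*, which branches at $\omega$ itself, it was established by Locatelli–Raber [7]. Kuno–Buckland [4] modified the relaxation, obtained a simpler proof, and introduced *ω-bisection*. Kuno–Ishihama [5, 6] refined that proof and placed both rules in a single family, *ω-ksection*, for strictly convex objective functions. A later variant by Kuno [3] changes the bounding process.

This paper gives a new proof of the convergence theorem for ω-*k*section [5, Theorem 4.3]. Call a vertex *active* if it has positive weight in $\omega$. We show that if a point common to all simplices of a nested sequence is a limit of active vertices, then it is an extreme point of their intersection. Applied to the subdivision points and to the vertices spanning $\omega$, this fact yields the theorem directly, with a limit in place of the lower limit. The relaxation, the rule and the algorithm are those of [4, 5]; our contribution is the argument.

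Section 2 fixes the problem and the notation. Section 3 proves two elementary lemmas on active vertices. Section 4 proves the main theorem and deduces the convergence of the algorithm. Section 5 compares the proof with the earlier one and identifies the ideas they share.

## 2 Convex maximization over nested simplices

Consider the problem

$$
\left|\begin{array}{ll}\text{maximize} & f(x)\\ \text{subject to} & x\in D=\{x\in\mathbb R^n\mid Ax\le b\}.\end{array}\right. \tag{1}
$$

Here $D$ lies in an $n$-simplex $\Delta^1$, and $f$ is convex on an open convex set containing $\Delta^1$. In particular, $f$ is continuous on $\Delta^1$. As in [5], we assume:

**(A1)** $D$ is bounded, and the origin is in its interior.

**(A2)** $f\ge 0$ on $\Delta^1$.

Zero rows of $A$ may be deleted, after which (A1) gives $b>0$.

Let $\Delta^i=\operatorname{conv}\{v^i_1,\dots,v^i_{n+1}\}\subset\Delta^1$ be an $n$-simplex. The *concave envelope* of $f$ on $\Delta^i$ is the affine function $g^i$ equal to $f$ at the vertices. By convexity,

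$$
f(x)\le g^i(x)\le F^1:=\max_j f(v^1_j),\qquad \forall x\in\Delta^i. \tag{2}
$$

*Radial subdivision* of $\Delta^i$ at a point $u^i\in\Delta^i$ produces one child for each vertex having a positive barycentric coordinate in $u^i$. In that child, $u^i$ replaces the vertex and takes over its index. The children are $n$-simplices covering $\Delta^i$. We study infinite sequences

$$
\Delta^1\supset\Delta^2\supset\cdots, \tag{3}
$$

in which each simplex is a child of the preceding one.

## 3 Active vertices of the relaxed subproblem

Put $D(\tau)=\{x\mid Ax\le(1+\tau)b\}$. Fix a tolerance $\sigma>0$ and a number $M>F^1/\sigma$. The relaxation used in [5] is

$$
(\mathrm P^i)\ \left|\begin{array}{ll}\text{maximize} & g^i(x)-M\tau\\ \text{subject to} & x\in D(\tau)\cap\Delta^i,\quad \tau\ge0.\end{array}\right.
$$

Let $a_1,\dots,a_m$ be the rows of $A$. For a given $x$, the least admissible value of $M\tau$ is

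$$
p(x)=M\max\{0,\ a_1x/b_1-1,\ \dots,\ a_mx/b_m-1\}.
$$

So $(\mathrm P^i)$ amounts to maximizing $g^i-p$ over $\Delta^i$. The function $p$ is Lipschitz with constant $L=M\max_r\|a_r\|/b_r$, which does not depend on $i$.

Let $\omega^i$ be any maximizer, with barycentric coordinates $\lambda^i_j$:

$$
\omega^i=\sum_{j=1}^{n+1}\lambda^i_jv^i_j,\qquad J^i=\{j\mid\lambda^i_j>0\}.
$$

**Definition 3.1.** The vertices $v^i_j$, $j\in J^i$, are called *active* in $\Delta^i$, and $\Delta^i_+$ denotes their convex hull. We write $W$ for the set of points that are active in at least one simplex of (3).

**Lemma 3.1.** *If $v$ is active in $\Delta^i$, then*

$$
g^i(x)\le f(v)+L\|x-v\|,\qquad\forall x\in\Delta^i.
$$

*Proof.* Let $\theta>0$ be the weight of $v$ in $\omega^i$. Moving this weight from $v$ to $x$ gives the point $y=\omega^i+\theta(x-v)\in\Delta^i$. Since $g^i$ is affine and $\omega^i$ maximizes $g^i-p$,

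$$
\theta\,\bigl(g^i(x)-f(v)\bigr)=g^i(y)-g^i(\omega^i)\le p(y)-p(\omega^i)\le\theta L\|x-v\|.
$$

Divide by $\theta$. ∎

**Lemma 3.2.** *If $u^i\in\Delta^i_+$ for every $i$, then $u^i\in W$ for all but at most $n+1$ indices $i$.*

*Proof.* The hypothesis implies that a vertex can be replaced only at a step where it is active. The point $u^i$ enters $\Delta^{i+1}$ in one of the $n+1$ vertex positions. Unless step $i$ is the last to fill that position, $u^i$ is replaced later, and so belongs to $W$. ∎

These lemmas are all that Section 4 requires.

## 4 Convergence under ω-*k*section

In this section we also make the third assumption of [5]:

**(A3)** $f$ is strictly convex.

Let $S=\bigcap_i\Delta^i$. This set is convex. Since the simplices are closed and nested, $S$ contains every accumulation point of a sequence whose $i$th term lies in $\Delta^i$.

**Lemma 4.1.** *Every point $w\in S$ in the closure of $W$ is an extreme point of $S$.*

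*Proof.* Suppose $w=(y+z)/2$ with $y,z\in S$. Take any $v\in W$, say active in $\Delta^i$. As $y,z,w\in\Delta^i$, (2) and Lemma 3.1 give

$$
\frac{f(y)+f(z)}2\le\frac{g^i(y)+g^i(z)}2=g^i(w)\le f(v)+L\|w-v\|.
$$

The two ends do not involve $i$. Letting $v$ tend to $w$ within $W$, we obtain $(f(y)+f(z))/2\le f(w)$. By (A3), $y=z$. ∎

We now recall the rule. Fix an integer $k\ge2$. For each $K\subset J^i$ with $|K|=\min\{k,|J^i|\}$, put

$$
u^i_K=\frac{\sum_{j\in K}\lambda^i_jv^i_j}{\sum_{j\in K}\lambda^i_j},\qquad
\rho^i_K=\min_{j\in K}\|v^i_j-u^i_K\|.
$$

The *ω-ksection* rule chooses a set $K^i$ maximizing $\rho^i_K$, with ties broken arbitrarily, and subdivides $\Delta^i$ radially at $u^i=u^i_{K^i}\in\Delta^i_+$.

**Theorem 4.2.** *Assume (A1)–(A3). If the sequence (3) is generated by ω-ksection, then*

$$
\lim_{i\to\infty}|g^i(\omega^i)-f(\omega^i)|=0 .
$$

*Proof.* It suffices to show that every subsequence has a further subsequence along which the gap tends to zero. By compactness, choose the latter so that

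- $J^i=J$ and $K^i=K^*$ are constant;
- $v^i_j\to v_j$ and $\lambda^i_j\to\lambda_j$ for all $j$;
- the barycentric coordinates of $u^i$ converge, so that $u^i\to u\in\operatorname{conv}\{v_j\mid j\in K^*\}$.

All limits below are taken along this subsequence, while $W$ still refers to the whole of (3).

The points $v_j$, $j\in J$, lie in the closure of $W$ by definition, and so does $u$ by Lemma 3.2. All of them belong to $S$, so Lemma 4.1 shows that they are extreme points of $S$. Recall that if an extreme point of $S$ is a convex combination of points of $S$, then it equals each of those having positive weight. In particular, $u=v_j$ for some $j\in K^*$, and hence $\rho^i_{K^*}\to0$.

Now let $r\ne s$ be indices with $\lambda_r,\lambda_s>0$. Both belong to $J$. Since $k\ge2$, some $K\subset J$ of size $\min\{k,|J|\}$ contains both. Then

$$
u^i_K\to u_K:=\frac{\sum_{j\in K}\lambda_jv_j}{\sum_{j\in K}\lambda_j}.
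$$

The rule gives $\rho^i_K\le\rho^i_{K^*}\to0$. Thus $u_K$ is one of the points $v_j$, $j\in K$, and is therefore extreme. As $v_r$ and $v_s$ have positive weights in $u_K$, it follows that $v_r=u_K=v_s$.

Consequently, all $v_j$ with $\lambda_j>0$ equal a single point $v$. Hence $\omega^i\to v$, and both $f(\omega^i)$ and $g^i(\omega^i)=\sum_j\lambda^i_jf(v^i_j)$ tend to $f(v)$. ∎

This completes the proof of the main theorem. Its consequences for the algorithm follow by the standard branch-and-bound argument (see [2]), which we include for completeness.

For a simplex $\Delta$, let $\alpha(\Delta)$ be the optimal value of its relaxation and $\omega(\Delta)$ the computed maximizer. Since $p=0$ on $D$, (2) and (A2) give

$$
\alpha(\Delta)\ge f(x)\ge0,\qquad\forall x\in D\cap\Delta. \tag{4}
$$

Again by (2),

$$
\alpha(\Delta)\ge0\ \Longrightarrow\ p(\omega(\Delta))\le F^1<M\sigma\ \Longrightarrow\ \omega(\Delta)\in D(\sigma). \tag{5}
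$$

By (4), a simplex with $\alpha(\Delta)<0$ misses $D$. Such simplices are discarded, following the convention made after Proposition 3.2 of [5]. With this convention written out, the algorithm for a tolerance $\varepsilon\ge0$ is as follows.

**algorithm simplicial_ω_*k*section**

0. Set $\mathscr L=\{\Delta^1\}$, $x^1=\omega(\Delta^1)$ and $t=1$.
1. Put $\beta^t=f(x^t)$, and select $\Delta\in\mathscr L$ with the largest $\alpha(\Delta)$. If $\alpha(\Delta)\le(1+\varepsilon)\beta^t$, stop.
2. Subdivide $\Delta$ by ω-*k*section. In $\mathscr L$, replace $\Delta$ by those children $\Delta'$ with $\alpha(\Delta')\ge0$.
3. Let $x^{t+1}$ maximize $f$ among $x^t$ and the points $\omega(\Delta')$ of these children. Increase $t$ by one and return to step 1.

Write $f^*=\max_{x\in D}f(x)$. The next statement combines Theorem 4.4 and Corollary 4.5 of [5].

**Theorem 4.3.** *Assume (A1)–(A3).*

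*(i) If the algorithm stops at iteration $t$, then $x^t\in D(\sigma)$ and $f(x^t)\ge f^*/(1+\varepsilon)$.*

*(ii) If it does not stop, then every accumulation point $x^*$ of $\{x^t\}$ satisfies $x^*\in D(\sigma)$ and $f(x^*)\ge f^*$.*

*(iii) If $\varepsilon>0$, it stops after finitely many iterations.*

*Proof.* By (4), the simplices in $\mathscr L$ always cover $D$, and each selected simplex has $\alpha(\Delta)\ge f^*\ge 0$. By (5), every $x^t$ lies in $D(\sigma)$. The stopping test now gives (i).

Suppose the algorithm does not stop. The values $\beta^t\le F^1$ are nondecreasing, so they have a limit $\beta$. The subdivided simplices form an infinite tree with at most $k$ children per node. By König's lemma, this tree contains a sequence (3). Let $t_i$ be the iteration at which $\Delta^i$ is subdivided. The stopping test fails at that iteration, and $f(\omega^i)\le\beta^{t_i}$ because $\omega^i$ has already been a candidate for the incumbent. Therefore

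$$
\max\{f^*,(1+\varepsilon)\beta^{t_i}\}\le\alpha(\Delta^i)\le g^i(\omega^i)\le\beta^{t_i}+g^i(\omega^i)-f(\omega^i).
$$

By Theorem 4.2, $f^*\le\beta$ and $\varepsilon\beta\le0$.

The first inequality proves (ii), because $D(\sigma)$ is closed and $f(x^*)=\beta$. Next, $f^*>0$, since a nonnegative strictly convex function cannot vanish on all of $D$, which contains a segment. Thus $\beta>0$, and the second inequality forces $\varepsilon=0$. This proves (iii). ∎

## 5 Comparison with the earlier proof

We compare with the chain of results set out in [5], whose numbering we use. The full text of the journal version [6] was not available to us.

That chain starts from the dual of $(\mathrm P^i)$. The dual solution provides an affine majorant of $g^i$ (Lemma 3.3), whose gradient is bounded uniformly in $i$ (Lemma 3.4). A comparison of envelopes (Lemma 3.5), a paired subsequence (Lemma 3.6) and the bounded convergence principle of [2] then show that the gap at $u^i$ has lower limit zero (Theorem 3.7). Two lemmas on accumulation points (Lemmas 4.1 and 4.2) transfer this conclusion from $u^i$ to $\omega^i$.

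Three ideas are shared with that chain.

- The inequality in our Lemma 3.1 is implicit in Lemmas 3.3 and 3.4 of [5]. Here it comes from a single exchange of weight in the primal problem.
- Our Lemma 3.2 is a form of the observation in Lemma 3.6 of [5] that subdivision points become active later.
- The use of the maximality of $\rho^i_{K^i}$ to control the other sets $K$ corresponds to Lemma 4.2 of [5].

Relating accumulation points to the vertices of the intersection of nested simplices is also a classical theme; see Tuy [8].

The saving comes from our Lemma 4.1. It tests each envelope separately, on points common to all the simplices, so envelopes from different steps are never compared. It also treats the limits of subdivision points and of active vertices at once. The dual problem, the comparison of envelopes, the paired subsequence, the bounded convergence principle and the intermediate theorem on the gap at $u^i$ all drop out.

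That intermediate theorem is of interest in itself, as it does not require (A3) and covers ω-subdivision ($u^i=\omega^i$). Although not needed above, it too follows from Section 3, again with a full limit.

**Proposition 5.1.** *Assume only (A1) and (A2). If $u^i\in\Delta^i_+$ for every $i$ in (3), then $g^i(u^i)-f(u^i)\to0$.*

*Proof.* The gap is nonnegative. By compactness, it suffices to show that $\limsup g^i(u^i)\le f(u)$ along any subsequence on which $u^i$ converges to a point $u$. Let $v\in W$ be active in $\Delta^l$. For $i\ge l$, we have $g^i=f\le g^l$ at the vertices of $\Delta^i$, and hence $g^i\le g^l$ on $\Delta^i$. By Lemma 3.1,

$$
\limsup g^i(u^i)\le g^l(u)\le f(v)+L\|u-v\|.
$$

By Lemma 3.2, we may let $v$ tend to $u$ within $W$. ∎
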